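\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\title{Local First Integrals Simplify the Third-Order SDE Approximation of Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) is often studied through stochastic differential equations (SDEs). The main theorem of \citet{luo2024} states that a third-order SDE approximates SAM with weak error $\mathcal O(\eta)$, where $\eta$ is the step size and the perturbation radius is $\mathcal O(\eta^{1/3})$. Its proof matches one-step moments and then invokes Mil'shtein's convergence theorem. We give a direct proof of about one page, using only Taylor's formula, It\^o's formula and the smoothness of an ODE flow. Both processes are tested against functions that are conserved by the drift and constant away from one trajectory. The proof needs fewer derivatives than the original, and no smoothness of the diffusion coefficient. It also makes explicit two conditions that the original argument uses without listing them: smoothness of the drift, which is automatic if no mini-batch gradient vanishes along the gradient flow, and bounded moments of the SDE, which we show to be equivalent to the conclusion. Two examples show that the statement is false if either is omitted.
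\end{abstract}

\section{Introduction}
Continuous-time models are a standard tool for reading off the implicit bias of an optimizer. For SAM \citep{foret2021}, \citet{compagnoni2023} derived an SDE whose drift penalizes the gradient norm. \citet{luo2024} expanded one order further and found a term that acts on the Hessian. Their main theorem (Theorem 4.1 there, stated formally as Theorem B.4) says that this third-order SDE is an order-1 weak approximation of SAM for radii $\rho=\mathcal O(\eta^{1/3})$.

The original proof expands the moments of one step of each process and compares them. The passage from one step to many is left to a theorem of \citet{milstein1986}. Much of the work lies in that theorem, which rests on derivative estimates for the semigroup of the SDE. Such estimates are delicate for SAM, whose coefficients involve a normalized gradient and the square root of a possibly singular matrix.

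In this paper, we avoid the semigroup altogether. A function that is conserved by the drift changes by only $\mathcal O(\eta)$ in expectation along either process. Three such functions suffice to prove the theorem, and all three are constant outside a thin tube around the gradient flow.

Our contributions are the following:
\begin{itemize}
\item We prove a weak error bound for every $C^2$ test function (Theorem \ref{thm:main}) from one elementary lemma. The whole proof is in Appendix \ref{app:main}.
\item We deduce the theorem of \citet{luo2024} with the same rate, the same range of $\rho$ and a larger class of test functions, and we identify the moment condition that is necessary and sufficient for it (Corollary \ref{cor:main}).
\item We show that the two conditions left implicit in the original statement cannot be removed (Section \ref{sec:examples}). These examples play no part in the proof.
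\end{itemize}

\section{Related work}
\textbf{SDE approximations of SAM.} \citet{li2017,li2019} adapted the moment-matching method of \citet{milstein1986} to stochastic gradient algorithms. \citet{compagnoni2023} and \citet{luo2024} applied it to SAM, and the later treatments by \citet{luo2025} and \citet{compagnoni2026} also proceed through one-step moments. We know of no other proof of the third-order theorem. For SGD, \citet{feng2018} gave a short semigroup proof. It assumes globally bounded derivatives and differentiates the update map, which for SAM may be discontinuous.

\textbf{Comparison with a deterministic flow.} It is known that the diffusion coefficient does not affect the order of a first-order weak approximation of SGD; see \citet{li2017} and \citet[Remark 2.2]{feng2018}. \citet{ankirchner2024} computed its effect on the leading error term. Composing a Markov process with the flow of its mean drift is also a classical device. It gives $\mathcal O(1/N)$ errors in mean-field models \citep{kolokoltsov2011,gast2017} and bias bounds for stochastic approximation on a compact set \citep{allmeier2024}. This is the work closest to ours, and the idea behind Lemma \ref{lem:main} is taken from it. We add a localization that ignores the singularities of SAM, and a two-line tail estimate that handles unbounded test functions.

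\section{Preliminaries}
\subsection{Notations}
The mini-batch $\gamma$ is a random element of a finite set, $f_\gamma:\R^d\to\R$ is its loss, and $f=\E f_\gamma$. We fix $x_0\in\R^d$ and $T,\kappa>0$, and always take
\[
0<\eta<1,\qquad 0\le\rho\le\kappa\eta^{1/3},\qquad N=\lfloor T/\eta\rfloor .
\]
We write $\Gamma$ for the path traced during $[0,T]$ by the gradient flow $\dot x=-\nabla f(x)$ started at $x_0$. The class $G^m$ consists of the $C^m$ functions whose derivatives of orders $0,\dots,m$ grow at most polynomially. Unless stated otherwise, positive constants $c,C$ may change from line to line but do not depend on $\eta$, $\rho$ or time.

\subsection{Sharpness-Aware Minimization}
Let $\epsilon_\gamma=\nabla f_\gamma/\|\nabla f_\gamma\|$, with $\epsilon_\gamma=0$ where $\nabla f_\gamma=0$. Given independent copies $\gamma_k$ of $\gamma$, the SAM iterates are
\begin{equation}\label{eq:sam}
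x_{k+1}=x_k+\eta H_{\gamma_k}(x_k),\qquad H_\gamma(x):=-\nabla f_\gamma\big(x+\rho\epsilon_\gamma(x)\big).
\end{equation}

\subsection{The third-order SDE}
The expansion of $-H_\gamma$ in $\rho$ involves the vectors
\[
A^1_\gamma=\nabla f_\gamma,\qquad A^2_\gamma=\nabla^2f_\gamma\,\epsilon_\gamma,\qquad A^3_\gamma=\nabla^3f_\gamma(\epsilon_\gamma,\epsilon_\gamma).
\]
With $\Sigma^{i,j}=\mathrm{Cov}(A^i_\gamma,A^j_\gamma)$, set
\begin{align*}
b_\rho&=-\E\big[A^1_\gamma+\rho A^2_\gamma+\tfrac{\rho^2}{2}A^3_\gamma\big],\\
\Sigma^{SAM}&=\Sigma^{1,1}+\rho(\Sigma^{1,2}+\Sigma^{2,1})+\rho^2\big(\Sigma^{2,2}+\tfrac12(\Sigma^{1,3}+\Sigma^{3,1})\big).
\end{align*}
The SDE of \citet{luo2024} is
\begin{equation}\label{eq:sde}
dX_t=b_\rho(X_t)\,dt+\sqrt\eta\,\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad \sigma=(\Sigma^{SAM})^{1/2}.
\end{equation}
They write the drift as $-\nabla\widetilde f^{SAM}$, with the perturbation direction held fixed under differentiation; their Lemma B.3 spells this out as $b_\rho$. The truncated matrix $\Sigma^{SAM}$ can have negative eigenvalues. At such points we take the square root of its positive part, which changes nothing wherever the original equation is defined. A solution means any continuous weak or strong solution on $[0,T]$. Uniqueness is not required.

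\section{First integrals of the drift control the weak error}
Section \ref{sec:idea} describes the idea, Section \ref{sec:formal} states the error bound, and Section \ref{sec:cor} derives the weak approximation theorem from it.

\subsection{Heuristic derivation}\label{sec:idea}
Let $\Phi_t$ be the flow of $b_\rho$. In the moving coordinate $\Phi_{-t}(x)$ the drift disappears. The expectation of a smooth function of $\Phi_{-t}(X_t)$ then changes only through the It\^o correction, which is $\mathcal O(\eta)$. Along SAM it changes by $\mathcal O(\eta\rho^3+\eta^2)$ per step, hence by $\mathcal O(\eta)$ in total. So both $\E g(X_{k\eta})$ and $\E g(x_k)$ should equal $g(\Phi_{k\eta}(x_0))+\mathcal O(\eta)$. The same principle, applied to a cutoff function, shows that only a neighborhood of $\Gamma$ matters.

\subsection{Formal weak error bound}\label{sec:formal}
\begin{assumption}\label{ass}
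\leavevmode
\begin{itemize}
\item[(i)] Each $f_\gamma$ is $C^4$, and $\|\nabla f_\gamma(x)\|\le M(1+\|x\|)$ for some $M$.
\item[(ii)] The drift coefficients $\E A^2_\gamma$ and $\E A^3_\gamma$ are $C^2$ on an open set $U\supset\Gamma$.
\end{itemize}
\end{assumption}

Assumption B.1 of \citet{luo2024} asks for losses in $G^7$ with Lipschitz gradients of linear growth, and for test functions in $G^6$. It implies (i). It also implies (ii) whenever the denominators $\|\nabla f_\gamma\|$ in their SDE are nonzero, and it is enough that they be nonzero on $\Gamma$. Their proof uses a global form of (ii), since it applies their Lemma B.1, which requires a smooth drift, to $b_\rho$.

\begin{theorem}\label{thm:main}
{\rm(Weak error of the third-order SDE)} Under Assumption \ref{ass}, for every $g\in C^2(\R^d)$ there is a constant $C$ such that, for every solution $X$ of Eq.~\ref{eq:sde} and every $0\le k\le N$,
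\begin{equation}\label{eq:main}
\big|\E g(x_k)-\E g(X_{k\eta})\big|\le C\eta\Big(1+\sqrt{\E\, g(X_{k\eta})^2}\Big)
\end{equation}
whenever the right-hand side is finite.
\end{theorem}

The proof is in Appendix \ref{app:main}. The only property of $\sigma$ that it uses is boundedness on compact sets, uniformly in $\rho$. As for SGD, therefore, the order of approximation does not depend on the particular form of $\Sigma^{SAM}$.

\subsection{Order-1 weak approximation}\label{sec:cor}
\begin{corollary}\label{cor:main}
{\rm(Third-order SDE for SAM)} Under Assumption \ref{ass}, choose for each $\eta$ a radius $\rho\le\kappa\eta^{1/3}$ and a solution $X$ of Eq.~\ref{eq:sde}. Consider the bound
\begin{equation}\label{eq:weak}
\max_{0\le k\le N}\big|\E g(x_k)-\E g(X_{k\eta})\big|\le C_g\,\eta .
\end{equation}
\begin{enumerate}
\item It holds for every bounded $g\in C^2$.
\item It holds for every $g\in C^2$ of polynomial growth, and so for every $g\in G^6$, if
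\begin{equation}\label{eq:mom}
\sup_\eta\max_{0\le k\le N}\E\|X_{k\eta}\|^{2m}<\infty\qquad\text{for all }m\in\mathbb N .
\end{equation}
\item Conversely, if it holds for every $g\in G^6$, then Eq.~\ref{eq:mom} holds.
\end{enumerate}
Eq.~\ref{eq:mom} is automatic if $b_\rho$ and $\sigma$ grow at most linearly, uniformly in $\rho$. This is the case if each $\nabla f_\gamma$ is Lipschitz and each $\nabla^3f_\gamma$ grows at most linearly.
\end{corollary}

Eq.~\ref{eq:weak} for $g\in G^6$ is the conclusion of \citet[Theorem B.4]{luo2024}. By part 3, the moment condition excludes no case in which that conclusion is true. It is also implicit in the original argument: the Mil'shtein-type theorem is proved for Lipschitz coefficients of linear growth \citep[Section 4.1]{li2019}.

\textbf{Comparison with \citet{luo2024}.} The original proof needs an It\^o--Taylor expansion of the SDE, the covariance of a SAM step, a comparison of moments of three orders, and Mil'shtein's theorem with the semigroup estimates behind it. We keep only the Taylor expansion of the mean step. The proof of Theorem \ref{thm:main} uses no Kolmogorov equation, stochastic flow, mollification, stopping time or martingale inequality. It takes two derivatives of $g$ in place of six.

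\section{Failure of the statement without its implicit conditions}\label{sec:examples}
Could another proof dispense with Eq.~\ref{eq:mom} or with Assumption \ref{ass}(ii)? It could not: if Assumption B.1 is read as its only hypothesis, Theorem B.4 of \citet{luo2024} is false. Each example below has two equally likely losses satisfying that assumption, with $x_0=0$ and $\rho=\eta^{1/3}$.

\begin{proposition}\label{prop:mom}
{\rm(Infinite moments)} There is an example with $d=1$, $T=1$ and nowhere vanishing gradients such that, for $\eta=1/\ell$ and every large integer $\ell$, we have $\frac12\le\Sigma^{SAM}\le2$, Eq.~\ref{eq:sde} has a unique global strong solution, and $\E X_1^2=\infty$.
\end{proposition}

\begin{proposition}\label{prop:crit}
{\rm(A critical point on the path)} There is an example with $d=2$, $T=10$ and a linear $g$ such that, for all small $\eta$, Eq.~\ref{eq:sde} has a solution with uniformly bounded moments, along which $\Sigma^{SAM}$ is positive semidefinite, and
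$\E g(x_N)-\E g(X_{N\eta})\ge c\,\eta^{5/6}$.
\end{proposition}

Both are proved in Appendix \ref{app:examples}.

\section{Conclusion}
The weak accuracy of the third-order SDE follows from the fact that its drift matches the mean SAM direction up to $\mathcal O(\rho^3)$. Local first integrals of the drift turn this fact into a global error bound, with one Taylor expansion for the iterates and one use of It\^o's formula for the SDE. The argument also shows which regularity the theorem requires.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

\textbf{The iterates.} By Assumption \ref{ass}(i), $1+\|x_{k+1}\|\le\big(1+\eta M(1+\kappa)\big)(1+\|x_k\|)$. Hence $x_0,\dots,x_N$ lie in a deterministic closed ball $K$ that does not depend on $\eta$. Taylor's formula in $\rho$, with $x$ and $\epsilon_\gamma(x)$ fixed, gives
\begin{equation}\label{eq:step}
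\|H_\gamma(x)\|\le C,\qquad \|\E H_\gamma(x)-b_\rho(x)\|\le C\rho^3\le C\eta\qquad(x\in K).
\end{equation}
Since $g$ is bounded on $K$, Eq.~\ref{eq:main} is trivial for $\eta$ bounded away from $0$. We may therefore assume that $\eta$, and with it $\rho$, is small.

\medskip\noindent\textbf{The flow.} Take a smooth $\chi$ with compact support in $U$ and equal to $1$ on an open set $U'\supset\Gamma$. Let $\Phi_t$ be the flow of $\chi b_\rho$. This field is $C^2$ in $(\rho,x)$ and vanishes off $\supp\chi$, so its flow exists for all times and is $C^2$ in $(\rho,t,x)$ \citep[Chapter V]{hartman1964}. The flow is the identity off $\supp\chi$, so its first and second derivatives are bounded uniformly for $|t|\le T$ and $\rho\le\kappa$. For $\rho=0$, the curve $\Phi_t(x_0)$ traces $\Gamma$. By continuity and compactness, there is a closed ball $B$ centered at $x_0$ such that $\Phi_t(B)\subset U'$ for all $t\in[0,T]$ and all small $\rho$. Put
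\[
y_k=\Phi_{-k\eta}(x_k),\qquad Y_t=\Phi_{-t}(X_t),\qquad DF=\|\nabla F\|+\|\nabla^2F\|.
\]

\begin{lemma}\label{lem:main}
There is a constant $C$ such that, for every $F\in C^2(\R^d)$ that is constant outside $B$, every $k\le N$ and every $t\le T$,
\[
|\E F(y_k)-F(x_0)|\le C\eta\sup DF,\qquad
|\E F(Y_t)-F(x_0)|\le C\eta\int_0^t\E\,DF(Y_s)\,ds .
\]
\end{lemma}

\begin{proof}
Let $u(t,x)=F(\Phi_{-t}(x))$. By the chain rule, its first and second derivatives are bounded by $C\,DF(\Phi_{-t}(x))$. In particular they vanish unless $x\in\Phi_t(B)$, where $\chi=1$ and $\|\sigma\|\le C$. Differentiating $u(t,\Phi_t(z))=F(z)$ in $t$ gives $\partial_tu+\chi b_\rho\cdot\nabla u=0$, and therefore
\begin{equation}\label{eq:transport}
\partial_tu+b_\rho\cdot\nabla u=0\qquad\text{on all of }[0,T]\times\R^d .
\end{equation}

For the iterates, Taylor's formula and Eq.~\ref{eq:transport} give
\[
F(y_{j+1})-F(y_j)=\eta\,\big(H_{\gamma_j}(x_j)-b_\rho(x_j)\big)\cdot\nabla u(j\eta,x_j)+\mathcal O(\eta^2\sup DF).
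\]
Since $\gamma_j$ is independent of $x_j$, Eq.~\ref{eq:step} shows that the expectation is $\mathcal O(\eta^2\sup DF)$. Summing over at most $T/\eta$ steps proves the first bound.

For the SDE, It\^o's formula and Eq.~\ref{eq:transport} give
\[
F(Y_t)-F(x_0)=\sqrt\eta\int_0^t(\nabla u^\top\sigma)(s,X_s)\,dW_s+\frac\eta2\int_0^t\operatorname{tr}(\sigma\sigma^\top\nabla^2u)(s,X_s)\,ds .
\]
The first integrand is bounded, so that integral has mean zero. The second integrand is at most $C\,DF(Y_s)$ in absolute value. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a smooth $\psi:\R^d\to[0,1]$ with $\psi(x_0)=0$ and $\psi=1$ outside $B$. The lemma with $F=\psi$ gives
\begin{equation}\label{eq:tail1}
\E\psi(y_k)\le C\eta,\qquad \E\psi(Y_t)\le C\eta .
\end{equation}
Since $D(\psi^3)\le C\psi$, the lemma with $F=\psi^3$ then gives
\begin{equation}\label{eq:tail2}
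\E\psi(Y_t)^3\le C\eta\int_0^t\E\psi(Y_s)\,ds\le C\eta^2 .
\end{equation}
Finally, let $t=k\eta$ and $F=(1-\psi^3)\,(g\circ\Phi_t)$. This function vanishes outside $B$ and satisfies $\sup DF\le C$, so the lemma gives $|\E F(y_k)-\E F(Y_t)|\le C\eta$. By the definition of $F$,
\[
g(x_k)=F(y_k)+\psi(y_k)^3g(x_k),\qquad g(X_t)=F(Y_t)+\psi(Y_t)^3g(X_t).
\]
The first remainder has expectation $\mathcal O(\eta)$ by Eq.~\ref{eq:tail1}, because $g$ is bounded on $K$. For the second, the Cauchy--Schwarz inequality, $\psi^6\le\psi^3$ and Eq.~\ref{eq:tail2} give
\[
\E\big|\psi(Y_t)^3g(X_t)\big|\le C\eta\sqrt{\E\,g(X_t)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
In parts 1 and 2, $\E\,g(X_{k\eta})^2$ is bounded, so Eq.~\ref{eq:main} gives Eq.~\ref{eq:weak}. For part 3, take $g(x)=\|x\|^{2m}$ and recall that $x_k\in K$.

The last claim is the standard moment bound. If $b_\rho$ and $\sigma$ grow at most linearly, the generator $\mathcal L$ of Eq.~\ref{eq:sde} satisfies $\mathcal LV\le CV$ for $V=(1+\|x\|^2)^m$. It\^o's formula makes $e^{-Ct}V(X_t)$ a nonnegative local supermartingale, so $\E V(X_t)\le e^{CT}V(x_0)$. Under the stated conditions on the losses, each $\|A^i_\gamma(x)\|$ is at most $C(1+\|x\|)$, and so are $\|b_\rho(x)\|$ and $\|\sigma(x)\|$.
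\end{proof}

\section{Proofs for the examples (Section \ref{sec:examples})}\label{app:examples}

\textbf{Proof of Proposition \ref{prop:mom}.} We use the observation of \citet{buttiker1987} that an oscillating force and an oscillating diffusion coefficient can combine into a net drift. Let $\zeta:\R\to[0,1]$ be smooth, with bounded derivatives, and zero on $(-\infty,1]$. Define two losses by
\[
f_\pm'=m\pm a,\qquad m=3+\frac{\zeta(x)\sin x^4}{16x^4},\qquad a=1+\frac{\zeta(x)\sin x^4}{16x^6}.
\]
Then $f_\pm'\ge1$, both $f_\pm'$ and $f_\pm''$ are bounded, and all derivatives grow at most polynomially. Since $\epsilon_\pm=1$,
\[
b_\rho=-m-\rho m'-\tfrac{\rho^2}2m'',\qquad \Sigma:=\Sigma^{SAM}=(a+\rho a')^2+\rho^2aa''.
\]
As $a'$ and $a''$ are bounded, $\frac12\le\Sigma\le2$ for all $\ell\ge\ell_0$. The coefficients are smooth, and constant on $(-\infty,1]$. So there is a unique strong solution, up to a possible explosion to $+\infty$.

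\emph{The scale density.} Put $r=\rho^2\zeta\sin x^4$. For $x\ge1$ we have $2b_\rho=x^2r+\mathcal O(1)$ and $\Sigma=1-r+\mathcal O(x^{-3})$. Using $r/(1-r)\ge r+r^2/2$, we get
\[
\frac{2b_\rho}{\Sigma}\ge\frac{\rho^4}4\zeta^2x^2+\rho^2\zeta x^2\sin x^4-\frac{\rho^4}4\zeta^2x^2\cos 2x^4-C .
\]
Each oscillating term is the derivative of a bounded function plus a bounded function. From here on, constants may depend on $\ell$. The scale density $s(x)=\exp\big(-\int_0^x2b_\rho/(\eta\Sigma)\big)$ thus satisfies
\begin{equation}\label{eq:scale}
s(z)\le Cs(x)\exp\Big(-\int_x^z\big(c\,\zeta(t)^2t^2-C\big)\,dt\Big),\qquad 1\le x\le z .
\end{equation}
Feller's test \citep[Theorem 5.5.29]{karatzas1991} gives explosion with positive probability if
\[
\int_1^\infty\frac{1}{s(x)\Sigma(x)}\int_x^\infty s(z)\,dz\,dx<\infty .
\]
If $\zeta=1$ near $+\infty$, then by Eq.~\ref{eq:scale} the outer integrand is $\mathcal O(x^{-2})$, so the test applies. In that case explosion even occurs before time $1$ with positive probability. Indeed, on the event of explosion, the time remaining after the first visit to $R$ tends to $0$ as $R\to\infty$. So for some $R$ the process started at $R$ explodes within time $\frac12$ with positive probability. By nondegeneracy, it goes from $0$ to $R$ within time $\frac12$ with positive probability.

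\emph{Choice of $\zeta$.} We insert gaps that prevent explosion. Let $\zeta_0$ be as above and equal to $1$ on $[2,\infty)$. Fix a smooth $\omega:\R\to[0,1]$ that is $0$ on $[1,3]$ and $1$ outside $(0,4)$. Given $\zeta_{j-1}$, let $p_j>0$ be the least probability of explosion before time $1$ over $\ell_0\le\ell\le\ell_0+j$. Starting from $R_0=8$, set
\[
R_j=\max(2R_{j-1},1/p_j),\qquad \zeta_j=\zeta_{j-1}\,\omega(\cdot-R_j),\qquad \zeta=\lim_j\zeta_j .
\]
These functions share the same derivative bounds, so one $\ell_0$ serves for all of them.

Fix $\ell\ge\ell_0$, and let $X$ be the solution for $\zeta$. To explode, $X$ must reach the midpoint of every interval $[R_j+1,R_j+3]$ and then leave that interval. There $b_\rho=-3$ and $\Sigma=1$, so these exits take independent, identically distributed positive times. Hence $X$ does not explode.

Since $\zeta=\zeta_{j-1}$ on $(-\infty,R_j]$, for large $j$ the process reaches $R_j$ before time $1$ with probability at least $p_j$. In any interval $[x,z]\subset[2,\infty)$, the set $\{\zeta=1\}$ has measure at least $(z-x)/2-2$. So Eq.~\ref{eq:scale} gives $s(z)\le Ce^{-(z-x)}s(x)$ for large $x\le z$. The probability of ever returning from $R_j$ to $R_j/2$ is therefore
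\[
\int_{R_j}^\infty s\Big/\int_{R_j/2}^\infty s\le Ce^{-R_j/2}\le\tfrac12
\]
for large $j$. Thus $\E X_1^2\ge p_jR_j^2/8\ge R_j/8$ for all large $j$, and $\E X_1^2=\infty$. \qed

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:crit}.} Write $x=(v,w)$ and $g(v,w)=w$. Define
\[
h(v)=\big(1-(v-2)^{44}\big)_+^8,\qquad p=1-h,\qquad q(w)=\frac{w^2}{1+w^2},\qquad \varphi(v)=\big(-v(1+v)\big)_+^8,
\]
\[
f_1(v,w)=-\int_0^vp-\int_0^wq,\qquad f_2(v,w)=-v-\varphi(v)\tanh w .
\]
Both losses are $C^7$, with bounded derivatives of orders $1$ to $7$. We have $|\varphi'|\le\frac12$ and $0\le p(v)\le8(v-2)^{44}$. The only critical point of either loss is the point $(2,0)$ of $f_1$.

\emph{The SDE stays on the axis.} On the half-line $\{v\ge0,\ w=0\}$, including at $(2,0)$,
\[
b_\rho=\tfrac12\big(1+p-\rho p'+\tfrac{\rho^2}2p'',\ 0\big),\qquad
\Sigma^{SAM}=\tfrac14\operatorname{diag}\big((h-\rho h')^2+\rho^2hh'',\ 0\big).
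\]
This matrix is positive semidefinite for small $\rho$, because $h''\ge0$ near the endpoints of $\supp h=[1,3]$ and $h$ is bounded away from $0$ on the rest of that interval. The scalar SDE given by the first components has bounded continuous coefficients. It therefore has a weak solution $V$ with $V_0=0$ \citep[Theorem 5.4.22]{karatzas1991}, whose moments are uniformly bounded. On $(-\infty,1]$ its drift is $1$ and its noise is $0$, so $V\ge0$. Hence $X=(V,0)$ solves Eq.~\ref{eq:sde}, and $\E g(X_t)=0$.

\emph{SAM leaves the axis.} Both components of $-\nabla f_1$ and $-\nabla f_2$ are nonnegative everywhere, so both coordinates of $x_k=(v_k,w_k)$ are nondecreasing. Each step raises $v_k$ by at most $3\eta/2$, and by at least $\eta/2$ if $\gamma_k=2$.

Suppose that $\gamma_0=2$. Then $w_1=\eta\varphi(-\rho)\ge\rho^{11}/2$ for small $\rho$. Let $J=[2-\sqrt\rho/2,\,2+\sqrt\rho/2]$. Whenever $v_k\in J$, we have $p(v_k)\le\rho^{22}/8\le q(w_k)$, so the second component of $\epsilon_1(x_k)$ is at most $-1/\sqrt2$. If also $w_k\le\rho/2$ and $\gamma_k=1$, the perturbed point has second coordinate at most $-\rho/5$. Such a step raises $w_k$ by at least $\eta\rho^2/50$.

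Let $\tau$ be the first index with $v_\tau\in J$, which is almost surely finite, and let $n=\lfloor\sqrt\rho/(2\eta)\rfloor$. Then $v_\tau,\dots,v_{\tau+n-1}$ all lie in $J$. Given $\gamma_0=2$, with probability at least $\frac12$ at least half of $\gamma_\tau,\dots,\gamma_{\tau+n-1}$ equal $1$. In that case
\[
w_{\tau+n}\ge\min\big(\rho/2,\ n\eta\rho^2/100\big)\ge c\rho^{5/2}.
\]
By the law of large numbers, $\mathbb P(\tau\le9/\eta)\to1$, so $\mathbb P(\tau+n\le N)\to1$. Since $w_N\ge0$ always, $\E w_N\ge(\frac14-o(1))\,c\rho^{5/2}$, and $\rho^{5/2}=\eta^{5/6}$. \qed

\section{Limitations}
As in the original theorem, the existence of a solution on $[0,T]$ is presupposed, and the constant depends on $T$ and $x_0$. Our constant may deteriorate as $\Gamma$ approaches a critical point of a mini-batch loss. Proposition \ref{prop:crit} concerns one solution of an SDE with degenerate noise. We do not know whether Assumption \ref{ass}(ii) can be dropped when $\Sigma^{SAM}$ is uniformly positive definite.

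\end{document}
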